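\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{From Erasures to Unknown Supports: Achievability of the Cram\'er-Rao Bound for Generic Signals and Deterministic Matrices}
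\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an inequality, valid for every measurement matrix, that reduces sparse recovery with an unknown support to linear estimation with a known one. The support is random with density $\rho$, and the nonzero entries are independent, bounded away from zero and sufficiently spread out. Up to a term that is exponentially small in the signal-to-noise ratio, the probability that exhaustive least squares misses the support is at most $3/(\theta-\rho)$ times the probability that a random set of columns of density $\theta>\rho$ is ill conditioned. A parallel bound holds for the number of missed entries. For such signals, the genie-aided Cram\'er-Rao bound is therefore achievable at high signal-to-noise ratio whenever the genie's own problem is well conditioned at a slightly larger density. Equiangular tight frames and random partial Fourier matrices achieve its limiting value with any fixed number of measurements per nonzero entry that exceeds one. Under the same conditioning hypothesis, we also give a polynomial-time estimator that achieves the bound when the matrix norm and the dynamic range of the signal are bounded and $\rho$ is a small constant.
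\end{abstract}

\section{Introduction}

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$. We observe
\begin{equation}\label{model}
\y=\A\x+\n ,
\end{equation}
where $\A\in\F^{N\times M}$ is known and $\n$ has independent centered Gaussian entries of variance $\sigma^2$, circularly symmetric if $\F=\mathbb{C}$. The signal $\x\in\F^M$ has support $\I$ of size $L$. We are interested in the linear regime, in which $L$, $N$ and $M$ are proportional. If a genie reveals $\I$, the Cram\'er-Rao bound on the mean squared error (MSE) of an unbiased estimator is
\begin{equation}
e_G:=\sigma^2\Tr\big((\A_\I^*\A_\I)^{-1}\big),
\end{equation}
where $\A_\I$ consists of the columns indexed by $\I$. Least squares on $\I$ attains it.

Babadi, Kalouptsidis and Tarokh \cite{bkt,comment} showed that $e_G$ is asymptotically achievable without the genie. They used the joint typicality decoder of Ak\c{c}akaya and Tarokh \cite{at}, an i.i.d.\ Gaussian matrix, and $N>CL$ measurements with $C>9$. Niazadeh, Babaie-Zadeh and Jutten \cite{nbj} extended this to random matrices obeying a concentration inequality. Stable recovery at every ratio $N/L>1$ is known for Gaussian matrices \cite{wv} and for spatially coupled ones \cite{djm}, and other random ensembles have been studied by the replica method \cite{tcvs}. All of these analyses depend on the distribution of $\A$.

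Much less is known when the matrix is given. One approach asks that \emph{all} sub-matrices with $2L$ columns be well conditioned \cite{asz}. This requires $N\ge 2L$, and it fails for natural matrices: when $N$ is a square, the union of the standard and Fourier bases has $2\sqrt N$ dependent columns. A second approach takes the support and the signs to be random and assumes low coherence \cite{tropp,cp}, but it needs $N$ to be at least of order $L\log M$. Universality theorems \cite{dsl} cover structured matrices in the linear regime, for convex estimators.

We ask which matrices allow the genie to be dispensed with. An obvious requirement is that the genie can do its own job, that is, that a \emph{typical} set of $L$ columns is well conditioned. We prove that for generic signals the same requirement with $(1+\epsilon)L$ columns is sufficient, for any $\epsilon>0$. Nothing else is assumed about $\A$, not even a bound on its norm or coherence. Our main estimator has exponential complexity, as does that of \cite{bkt}. The question of efficient estimators is raised in \cite{comment}, and we answer it for this class of matrices under additional restrictions.

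In coding terms, the genie corrects erasures in the code $\ker\A$, while an estimator without the genie corrects errors. The closest results that we know concern finite fields. H\k{a}z{\l}a, Samorodnitsky and Sberlo \cite{hss} showed that binary linear codes which correct random erasures also correct a smaller fraction of random errors. Rudra and Uurtamo \cite{ru} showed that over large alphabets, random errors can be corrected almost up to the minimum distance. In our setting there is no minimum distance, and one has to deal with a continuum of approximate codewords of unbounded dynamic range.

Our proof enlarges the support at random, so that a vector which would confuse the decoder becomes visible to the genie. Random enlargement is used in a related way in \cite{alwz,pp}. Lemma~\ref{probe} was suggested by the uniform row sampling of \cite{clmmps}, Lemma~\ref{ball} is a weak form of a small ball estimate of Rudelson and Vershynin \cite{rv}, and the efficient estimator is a variant of multi-stage convex relaxation \cite{zhang}.

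Section~\ref{main} states the results and Section~\ref{proof} proves the Main Theorem. The corollaries are proved in Section~\ref{cors}, and the efficient estimator is treated in Section~\ref{eff}.

\section{Main Result}\label{main}

A \emph{random set of density $\theta$} contains each index in $\{1,\dots,M\}$ independently with probability $\theta$. Fix $\lambda>0$. For an index set $\Omega$, let $\nu(\Omega)$ be the number of eigenvalues of $\A_\Omega^*\A_\Omega$ that are smaller than $\lambda$. For $\Omega$ random of density $\theta$, put
\[
P_G:=\PP\big(\nu(\Omega)\ge1\big),\qquad \bar\nu=\bar\nu(\theta,\lambda):=\E\,\nu(\Omega).
\]
These two numbers measure how often, and in how many directions, the genie's problem is ill conditioned at density $\theta$.

\begin{defn}[Least Squares Decoder]
Let $\tau\in(0,\infty]$. Given $L$, the decoder minimizes
\begin{equation}\label{obj}
\sigma^{-2}\|\y-\A\z\|^2+\tau^{-2}\|\z\|^2
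\end{equation}
over all sets $\J$ of size $L$ and all $\z$ supported in $\J$. We denote a minimizing pair by $(\hat\I,\hat\x)$. The genie-aided estimate $\hat\x_G$ minimizes (\ref{obj}) with $\J=\I$.
\end{defn}

\begin{thm}[Main Theorem]\label{mainthm}
Let $0<\rho<\theta\le1$ and $\Delta:=\theta-\rho$. There are constants $p_0,c>0$, depending only on $\Delta$, with the following property. Let $\A$ be any matrix, let $\lambda,\mu>0$, and put $s:=\lambda\mu^2/\sigma^2$. Suppose that $\x$ is independent of $\n$ and that
\begin{itemize}
\item $\I$ is a random set of density $\rho$;
\item given $\I$, the entries $x_i$, $i\in\I$, are independent, $|x_i|\ge\mu$, and $\PP(|x_i-z|\le\mu\mid\I)\le p_0$ for all $z\in\F$;
\item either $\tau=\infty$, or these entries have conditional mean zero and satisfy $|x_i|\le\tau$.
\end{itemize}
Then
\begin{align}
\PP(\hat\I\ne\I)&\le\frac3\Delta\,P_G+17Me^{-cs},\label{block}\\
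\bar w:=\E\,|\I\setminus\hat\I|&\le\frac3\Delta\,\bar\nu+17Me^{-cs}.\label{bit}
\end{align}
If $\tau<\infty$, then in addition
\begin{equation}\label{mse}
\E\|\hat\x-\hat\x_G\|^2\le\tau^2\Big(32\,\bar w\log\frac{4eM}{\bar w}+5\Big),
\qquad \E\|\hat\x_G-\x\|^2\le\E\,e_\tau ,
\end{equation}
where $e_\tau:=\sigma^2\Tr\big((\A_\I^*\A_\I+\sigma^2\tau^{-2}\mathbf{I})^{-1}\big)\le e_G$.
\end{thm}

The second hypothesis holds for complex entries with arbitrary fixed magnitudes of at least $\mu_0$ and independent uniform phases, with $\mu=p_0\mu_0$. It also holds, for small enough $\mu$, for i.i.d.\ entries from any atomless law supported away from zero. The constants are small: the proof gives $c=\Delta^2/51200$ and $p_0=\exp(-O(\Delta^{-2}\log(2/\Delta)))$.

The first corollary is the counterpart of the theorem in \cite{comment}, in the normalization used there. The condition $L\mu^4/\log L\to\infty$ of that theorem is replaced by the weaker $M\mu^2/\log M\to\infty$.

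\begin{cor}\label{cor1}
In the Main Theorem, let $\tau=\infty$ and $\lambda=\lambda_0M$, and let $M\to\infty$ with $\rho,\theta,\sigma,\lambda_0$ and $\kappa>0$ fixed. Suppose that $P_G\to0$, $M\mu^2/\log M\to\infty$ and $\|\x\|^2\le M^\kappa$. Let $e(\x)$ be the MSE, over the noise, of the projection of $\hat\x$ onto the ball of radius $2M^{\kappa/2}$. Then $|e(\x)-e_G|\to0$ in probability.
\end{cor}

The second corollary uses only the bulk of the spectrum. It shows that every sequence of matrices has one recovery threshold, which is the same with and without the genie.

\begin{cor}\label{cor2}
Take any sequence of matrices with $M\to\infty$. Let $\I$ be random of density $\rho$, and let the nonzero entries be i.i.d.\ from a fixed centered atomless law supported in $\{\mu_0\le|z|\le\tau\}$, where $0<\mu_0\le\tau<\infty$. Let $\rho^*$ be the supremum of all $\theta\in[0,1]$ such that $\lim_{\lambda\to0}\limsup_M\bar\nu(\theta,\lambda)/M=0$.
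\begin{itemize}
\item[(a)] If $\rho<\rho^*$, then $\lim_{\sigma\to0}\limsup_M M^{-1}\E\|\hat\x-\x\|^2=0$. If $\rho>\rho^*$ and the law has a bounded density on $\F$, then no estimator has this property, even if it knows $\I$.
\item[(b)] If $\bar\nu(\theta,\lambda)=o(M)$ for some $\theta>\rho$ and $\lambda>0$, then there are $C',c'>0$ such that for all $\sigma>0$,
\[
\limsup_M\frac1M\Big(\E\|\hat\x-\x\|^2-\E\,e_\tau\Big)\le C'e^{-c'/\sigma^2}.
\]
\item[(c)] Let $\A$ have unit-norm columns and let $N/M\to\delta\in(\rho,1)$. Suppose that $\A$ is an equiangular tight frame, or is formed from a random set of rows, of density $\delta$, of the discrete Fourier matrix. Then, with $\alpha:=\rho/\delta$,
\[
\limsup_M\frac1{\rho M}\E\|\hat\x-\x\|^2\le\sigma^2\,\frac{1-\rho}{1-\alpha}+C'e^{-c'/\sigma^2}.
\]
\end{itemize}
\end{cor}

The first term in (c) is the Cram\'er-Rao bound per nonzero entry, evaluated on the limiting spectrum. Every $\alpha<1$ is allowed.

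At smaller densities the same method gives an efficient estimator, and the amplitudes need not be random.

\begin{thm}\label{effthm}
For $\theta\in(0,1]$ and $K,b\ge1$ there are $\rho_0,c_1>0$ with the following property. Let $\|\A\|^2\le K\lambda$, and let $\I$ be random of density $\rho\le\rho_0$. With probability at least $1-7P_G/\theta$, the set $\I$ is such that:
\begin{itemize}
\item[(a)] every $\x$ supported in $\I$ is the unique minimizer of $\|\z\|_1$ subject to $\A\z=\A\x$;
\item[(b)] for every $\x$ with support $\I$ and $\mu\le|x_i|\le b\mu$ on $\I$, an algorithm that knows $\lambda,\mu,K,b$ and solves $O(\log M)$ convex programs recovers $\I$ from $\y$, with probability at least $1-4Me^{-c_1\lambda\mu^2/\sigma^2}$ over the noise.
\end{itemize}
In the asymptotic regime of Corollary~\ref{cor1}, with $K$ and $b$ fixed, least squares on the recovered set followed by the same projection satisfies $|e(\x)-e_G|\to0$ in probability for the signals in (b).
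\end{thm}

The hypothesis $P_G\to0$ holds for many deterministic matrices. The random paving theorem \cite{bt,paving} states that for $\gamma,\eta>0$ there is $\theta>0$ such that, if an $M\times M$ matrix has norm at most one and entries of modulus at most $(\log M)^{-1-\gamma}$, then its random principal sub-matrix of density $\theta$ has norm at most $\eta$ with probability $1-o(1)$. Apply this to a multiple of $\A^*\A-\mathbf{I}$. It follows that $P_G\to0$, with $\lambda=1/2$ and some $\theta>0$, whenever $\A$ has unit-norm columns, bounded norm and coherence at most $(\log M)^{-1-\gamma}$. For these matrices, Theorem~\ref{effthm}(a) needs neither the logarithmic factor nor the random signs of \cite{tropp,cp}.

\section{Proof of the Main Theorem}\label{proof}

The main task is to show that $\A\x$ is far from the range of $\A_\J$ for every wrong support $\J$. If it is not, then $\A$ nearly annihilates a vector that agrees with $\x$ on $m$ indices of $\I$ and has at most $m$ nonzero entries outside $\I$. We construct an experiment that does not look at the amplitudes of $\x$ and that, with probability $e^{-O(m)}$, locates this vector near a subspace of dimension noticeably less than $m$. Generic amplitudes are much less likely than that to be close to such a subspace.

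We write $f:=\dim_{\mathbb R}\F$. All other dimensions, ranks and determinants are taken over $\F$. By eigenvalue interlacing,
\begin{equation}\label{inter}
\nu(\Omega)\le\nu(\Omega')\le\nu(\Omega)+|\Omega'\setminus\Omega|\qquad\text{for }\Omega\subset\Omega'.
\end{equation}

\begin{lem}\label{ball}
Let $\z\in\F^k$, $k\le m$, have independent entries, each of which lies in any given closed ball of radius one with probability at most $p$. If $V\subset\F^k$ is a subspace of codimension $r$, then $\PP(\dist(\z,V)\le\sqrt m)\le e^{5m}p^r$.
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection onto $V^\perp$. Its $r\times r$ principal minors sum to one, so $\det P_{\mathcal{RR}}\ge2^{-m}$ for some set $\mathcal R$ of size $r$. Form $\z'$ by adding to each entry of $\z$ an independent uniform point of the unit ball of $\F$. This ball has volume at least $\pi^{f/2}$, so each entry of $\z'$ has density at most $p\pi^{-f/2}$.

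Fix the entries of $\z'$ outside $\mathcal R$. The map $\z'_{\mathcal R}\mapsto P\z'$ is an affine bijection onto $V^\perp$ with Jacobian $(\det P_{\mathcal{RR}})^{f/2}\ge2^{-m}$. Hence $\E e^{-\|P\z'\|^2}\le2^mp^r$. Since $\|P\z\|\le\sqrt m$ implies $\|P\z'\|^2\le4m$, Markov's inequality gives the claim.
\end{proof}

The next lemma provides a way of guessing where a vector of a low-dimensional subspace is large. Its bounds do not involve the ambient dimension.

\begin{lem}\label{probe}
Let $V\subset\F^\Omega$ be a subspace of dimension $k$, and let $D>0$ and $0<a\le1/2$. For $\Y\subset\Omega$, define the quadratic form $Q_\Y(\bv):=\|\bv_\Y\|^2+D^{-2}\|\bv\|^2$ on $V$. Let $\Y$ contain each element of $\Omega$ independently with probability $a$. Given $\Y$, draw $\bu\in V$ with density proportional to $e^{-Q_\Y(\bu)}$, and put $\W:=\{j:|u_j|\ge1\}$. Then:
\begin{itemize}
\item[(i)] $\E\,e^{a|\W|/4}\le3^k$;
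\item[(ii)] if $\bv\in V$ and $|v_j|\ge r\ge2$ for all $j\in\B$, then
$\PP\big(|\B\setminus\W|\le2|\B|/r\ \big|\ \Y\big)\ge\frac14e^{-2Q_\Y(\bv)}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We compare the marginal density $g_a$ of $\bu$ with $g_{a/2}$. Identify $Q_\Y$ with its matrix in an orthonormal basis of $V$. Fix $\bu$ and put $t_j:=1-e^{-|u_j|^2}$. Summing over $\Y$ gives
\[
g_a(\bu)=\pi^{-fk/2}e^{-\|\bu\|^2/D^2}\prod_{j\in\Omega}(1-at_j)\cdot\E\big(\det Q_{\Y_a}\big)^{f/2},
\]
where $\Y_a$ contains each $j$ independently with probability $a(1-t_j)/(1-at_j)$. We can obtain $\Y_{a/2}$ from $\Y_a$ by keeping each element $j$ independently with probability
\[
\frac12\cdot\frac{1-at_j}{1-at_j/2}\in\Big[\frac13,\frac12\Big].
\]
Each index contributes a term of rank at most one to $Q_\Y$, so $\det Q_\Y$ is affine in the indicator of each index. Therefore
\[
\E\big\{\det Q_{\Y_{a/2}}\mid\Y_a\big\}=\det\E\big\{Q_{\Y_{a/2}}\mid\Y_a\big\}\ge3^{-k}\det Q_{\Y_a}.
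\]
The ratio $\det Q_{\Y_{a/2}}/\det Q_{\Y_a}$ lies in $[0,1]$, so it does not decrease when raised to the power $f/2\le1$. It follows that
\[
\frac{g_{a/2}(\bu)}{g_a(\bu)}\ge3^{-k}\prod_j\frac{1-at_j/2}{1-at_j}\ge3^{-k}\prod_j\Big(1+\frac{at_j}2\Big)\ge3^{-k}e^{a|\W|/4},
\]
because $t_j\ge1-1/e$ on $\W$. Multiply by $g_a(\bu)$ and integrate.

(ii) Fix $\Y$ and $j\in\B$. The component of $u_j$ in the direction of $v_j$ is a centered real Gaussian. Whatever its variance, its density at a point $t\neq0$ is at most $1/(|t|\sqrt{2\pi e})$. Thus
\[
\PP(|u_j+v_j|<1\mid\Y)\le\frac{2}{(r-1)\sqrt{2\pi e}}\le\frac1r ,
\]
and this also holds if the variance is zero. Let $S\subset V$ be the set of vectors with at most $2|\B|/r$ entries of modulus less than one in $\B$. By Markov's inequality, $\PP(\bu+\bv\in S\mid\Y)\ge1/2$. The likelihood ratio of $\bu+\bv$ with respect to $\bu$ has second moment $e^{2Q_\Y(\bv)}$. The Cauchy-Schwarz inequality now gives $1/4\le\PP(\bu\in S\mid\Y)\,e^{2Q_\Y(\bv)}$.
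\end{proof}

\begin{defn}[Auxiliary Experiment]
Fix $D>0$. Given $\x$, put each index outside $\I$ independently into a set $\Y$ with probability $\Delta/(2-2\rho)$, into a set $\T$ with the same probability, and into neither otherwise. Let $\Omega:=\I\cup\Y\cup\T$. Let $V\subset\F^\Omega\subset\F^M$ be spanned by the eigenvectors of $\A_\Omega^*\A_\Omega$ with eigenvalues smaller than $\lambda$. Draw $\bu$ and $\W$ from $V$ and $\Y$ as in Lemma~\ref{probe}.
\end{defn}

The set $\Omega$ is random of density $\theta$, and $\dim V=\nu(\Omega)$. Given $\I$, the experiment is independent of the amplitudes. Given $\Omega$, the set $\Y$ is distributed as in Lemma~\ref{probe}, with $a=\Delta/(2\theta)\in[\Delta/2,1/2]$. Define
\[
\ell:=8+2\log(1/\Delta),\qquad C_1:=8(\ell+4)/\Delta,\qquad p_0:=\exp\big(-8(C_1+\ell+7)/\Delta\big).
\]
For every integer $m\ge1$, Lemma~\ref{probe}(i) gives
\begin{equation}\label{tail}
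\PP\big(|\W|>C_1m\mid\Omega\big)\le3^me^{-(\ell+4)m}\le\tfrac12e^{-(\ell+1)m}\qquad\text{if }\nu(\Omega)\le m .
\end{equation}
Let $m_0=m_0(\I)$ be the least integer $m\ge1$ such that $\E\{\min(\nu(\Omega)/m,1)\mid\I\}\le\Delta/2$. The same inequality then holds for all larger $m$. Markov's inequality at $m=1$, and the failure of the inequality at $m_0-1$ when $m_0>1$, give
\begin{equation}\label{m0}
\PP(m_0>1)\le2P_G/\Delta,\qquad\E\{m_0-1\}\le2\bar\nu/\Delta .
\end{equation}

\begin{lem}\label{capture}
Condition on $\x$, and let $m\ge m_0$ and $R\ge4$. Let $\bd$ have at most $m$ nonzero entries outside $\I$, with $\|\A\bd\|^2\le\lambda m$ and $\|\bd\|\le D$. Let $\B$ be a set on which $|d_j|\ge R$. Then, with probability at least $e^{-\ell m}$,
\[
\dim V\le\Big(1-\frac\Delta4\Big)m,\qquad\dist(\bd,V)\le\sqrt m,\qquad|\B\setminus\W|\le\frac{4m}{R^2}+\frac{4|\B|}R .
\]
\end{lem}

\begin{proof}
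Let $\U$ be the part of the support of $\bd$ outside $\I$. The event $\U\subset\T$ has probability at least $(\Delta/2)^m$, and we condition on it. Then $\Omega$ is distributed as $\Omega_0\cup\U$, where $\Omega_0$ has the law of $\Omega$ given $\I$ alone. Each index of $\U$ belongs to $\Omega_0$ with probability at least $\Delta$. By (\ref{inter}),
\[
\E\min\big(\nu(\Omega_0\cup\U),m\big)\le\E\min\big(\nu(\Omega_0),m\big)+\E|\U\setminus\Omega_0|\le(1-\Delta/2)m .
\]
By Markov's inequality, $\dim V\le(1-\Delta/4)m$ with conditional probability at least $\Delta/4$.

Fix such an outcome of $(\Omega,\Y)$. The vector $\bd$ is supported in $\Omega$. Its orthogonal projection $\bv$ onto $V$ satisfies $\|\bd-\bv\|^2\le\|\A\bd\|^2/\lambda\le m$. Since $\bd$ vanishes on $\Y$, we have $Q_\Y(\bv)\le m+1\le2m$. Moreover, $|v_j|\ge R/2$ for all but at most $4m/R^2$ indices $j\in\B$. Apply Lemma~\ref{probe}(ii), with $r=R/2$, to the indices of $\B$ where this holds. It gives the third inequality with conditional probability at least $e^{-4m}/4$. Finally, $(\Delta/2)^m(\Delta/4)(e^{-4m}/4)\ge e^{-\ell m}$.
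\end{proof}

We can now separate $\A\x$ from the wrong subspaces. Put $c_0:=\Delta^2/1600$. Call an integer $m\ge1$ \emph{confusable} if there are a set $\J$ with $|\J|=L$ and $|\I\setminus\J|=m$, and a vector $\z$ supported in $\J$, such that
\begin{equation}\label{conf}
\|\A(\x-\z)\|^2\le c_0\lambda\mu^2m .
\end{equation}
Let $w^*=w^*(\x)$ be the largest confusable integer, or zero if there is none.

\begin{lem}\label{sep}
Under the first two hypotheses of the Main Theorem, $\PP(w^*\ge1)\le3P_G/\Delta$ and $\E\,w^*\le3\bar\nu/\Delta$.
\end{lem}

\begin{proof}
Put $R:=40/\Delta$ and rescale $\x$ so that $\mu=R$. The right side of (\ref{conf}) becomes $\lambda m$. Let $E_m$ be the event that $m\ge m_0$ and $m$ is confusable. Let $E_{m,D}\subset E_m$ be the event that, in addition, $\z$ can be chosen with $\|\x-\z\|\le D$.

Let $F_m$ be the event that $1\le\dim V\le(1-\Delta/4)m$ and that some set $\B'\subset\W\cap\I$ satisfies
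\[
(1-\Delta/8)m\le|\B'|\le m,\qquad\dist(\x_{\B'},V_{\B'})\le\sqrt m ,
\]
where $V_{\B'}$ is the restriction of $V$ to the coordinates in $\B'$.

For $\x\in E_{m,D}$, apply Lemma~\ref{capture} with $\bd=\x-\z$ and $\B=\I\setminus\J$. This is allowed because $|\J\setminus\I|=m$ and $\bd_\B=\x_\B$. The conclusion of that lemma implies $F_m$, with $\B'=\B\cap\W$. Indeed, $4/R^2+4/R\le\Delta/8$, and $V\ne\{0\}$ because $\|\bd\|\ge R\sqrt m>\dist(\bd,V)$. Hence
\begin{equation}\label{transfer}
\PP(E_{m,D})\le e^{\ell m}\,\PP(F_m).
\end{equation}

To bound $\PP(F_m)$, we reveal the amplitudes last. Condition on $\I,\Y,\T$ and $\bu$, and suppose that $\dim V\le(1-\Delta/4)m$ and $|\W|\le C_1m$. There are at most $2^{C_1m}$ candidates for $\B'$. For each of them, $V_{\B'}$ has codimension at least $\Delta m/8$. By Lemma~\ref{ball}, the conditional probability of $F_m$ is at most
\[
2^{C_1m}e^{5m}p_0^{\Delta m/8}\le\tfrac12e^{-(\ell+1)m}.
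\]
Together with (\ref{tail}), this gives $\PP(F_m\mid\Omega)\le e^{-(\ell+1)m}$. The left side is zero when $\nu(\Omega)=0$. Thus (\ref{transfer}) yields $\PP(E_{m,D})\le P_Ge^{-m}$, and letting $D\to\infty$ gives $\PP(E_m)\le P_Ge^{-m}$.

Finally, $w^*\le m_0-1+\sum_mm\,\mathbf 1_{E_m}$. Both claims follow from (\ref{m0}), since $\sum_mme^{-m}<1$ and $P_G\le\bar\nu$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Write (\ref{obj}) as $\|\tilde\y-\tilde\A\z\|^2$, where
\[
\tilde\A:=\begin{pmatrix}\A/\sigma\\ \mathbf I/\tau\end{pmatrix},\qquad
\tilde\y:=\begin{pmatrix}\y/\sigma\\ \mathbf 0\end{pmatrix}=\tilde\A\x+\bxi,\qquad
\bxi:=\begin{pmatrix}\n/\sigma\\ -\x/\tau\end{pmatrix}.
\]
The lower blocks vanish if $\tau=\infty$. Given $\I$, Hoeffding's lemma shows that $\E\,e^{\operatorname{Re}\langle\bv,\bxi\rangle}\le e^{\|\bv\|^2/2}$ for all $\bv$. Let $P$ be an orthogonal projection of rank at most $m$ that is determined by $\I$. Averaging over a Gaussian $\bv$ in the range of $P$, with variance $1/2$ in each real coordinate, gives
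\begin{equation}\label{subg}
\E\big\{e^{\|P\bxi\|^2/4}\mid\I\big\}\le2^m .
\end{equation}

Let $P_\J$ be the orthogonal projection onto the range of $\tilde\A_\J$. If $|\J|=L$ and $|\I\setminus\J|=m$, then
\[
P'_\J:=P_{\I\cup\J}-P_\J\qquad\text{and}\qquad P''_\J:=P_{\I\cup\J}-P_\I
\]
are orthogonal projections of rank at most $m$. Let $Z_m$ be the maximum of $\|P'_\J\bxi\|^2$ and $\|P''_\J\bxi\|^2$ over all such $\J$, or zero if there are none. Note that $Z_0=0$. For $m\geq1$ there are at most $(eM/m)^{2m}$ such sets, so (\ref{subg}) gives
\begin{equation}\label{Zm}
\E\big\{e^{Z_m/4}\mid\I\big\}\le(2eM/m)^{2m}.
\end{equation}

Now let $\J=\hat\I$ and $\hat w:=|\I\setminus\hat\I|$. The residual on $\J$ is no larger than the residual on $\I$. Subtracting the residual on $\I\cup\J$ from both, we get
\begin{equation}\label{opt}
\|P'_\J\tilde\y\|\le\|P''_\J\tilde\y\|=\|P''_\J\bxi\| .
\end{equation}
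Hence $\|P'_\J\tilde\A\x\|^2\le4Z_{\hat w}$. The left side is the squared distance from $\tilde\A\x$ to the range of $\tilde\A_\J$. If $\hat w>w^*$, it exceeds $c_0s\hat w$. Therefore
\begin{equation}\label{max}
\hat w\le\max(w^*,w'),\qquad w':=\max\{m\ge0:Z_m\ge c_0sm/4\}.
\end{equation}
Put $c:=c_0/32$ and $q:=2eMe^{-cs}$. By (\ref{Zm}), $\PP(Z_m\ge c_0sm/4\mid\I)\le(q/m)^{2m}$. Thus
\begin{equation}\label{wprime}
\E\{w'\mid\I\}\le2q+\sum_{m>2q}m(q/m)^{2m}\le2q+q\sum_{m\ge1}2^{1-2m}\le17Me^{-cs}.
\end{equation}
Lemma~\ref{sep}, (\ref{max}) and (\ref{wprime}) prove (\ref{block}) and (\ref{bit}).

Let $\tau<\infty$. By (\ref{opt}),
\[
\tau^{-2}\|\hat\x-\hat\x_G\|^2\le\|\tilde\A(\hat\x-\hat\x_G)\|^2=\|P''_\J\tilde\y-P'_\J\tilde\y\|^2\le4Z_{\hat w}.
\]
Put $h(m):=m\log(4eM/m)$, with $h(0)=0$. By (\ref{Zm}),
\[
\E\exp\big(Z_{\hat w}/4-2h(\hat w)\big)\le\sum_{m\ge0}4^{-m}=4/3 .
\]
Jensen's inequality and the concavity of $h$ give $\E Z_{\hat w}\le8h(\bar w)+4\log(4/3)$, which proves the first inequality in (\ref{mse}). The second holds because the restriction of $\hat\x_G-\x$ to $\I$ equals $(\tilde\A_\I^*\tilde\A_\I)^{-1}\tilde\A_\I^*\bxi$, and $\E\{\bxi\bxi^*\mid\I\}\preceq\mathbf I$.
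\end{proof}

\textbf{Remark} (fixed signals). The randomness can be moved from the signal to the matrix. Fix $\x\in\mathbb C^M$ with $L$ nonzero entries, permute the columns of $\A$ uniformly at random, and multiply them by independent uniform phases. Given the order in which the magnitudes appear, this is our model with $\rho=L/M$ and $\mu=p_0\min_{i\in\I}|x_i|$, conditioned on $|\I|=L$. That event has probability at least $1/(M+1)$. So, with $\tau=\infty$, the bound (\ref{block}) holds for every fixed $\x$ once its right side is multiplied by $M+1$.

\textbf{Remark} (random signs are not enough). Let $k$ be an even integer with $k\sim1.9\log_2M$, and let $\A$ be block diagonal with $k\times k$ blocks $\mathbf I-\mathbf{11}^*/k$. Any $j\geq1$ columns of one block have a Gram matrix with least eigenvalue $1-j/k$. For $\theta=0.6$ and a small constant $\lambda$, a union bound gives $P_G\to0$.

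Now take $\rho=1/2$ and amplitudes uniform on $\{\pm1\}$. A block of $\x$ has $k/2$ ones and $k/2$ zeros with probability $M^{-0.95-o(1)}$, so such a block exists with high probability. Subtracting $\mathbf 1$ from it gives an equally likely signal with the same $L$, the same measurements and a different support. Hence no decoder satisfies (\ref{block}) for large $s$, and a spread condition on the amplitudes is needed.

\section{Proofs of the Corollaries}\label{cors}

\begin{proof}[Proof of Corollary~\ref{cor1}]
By Lemma~\ref{sep} and (\ref{inter}), we have $w^*=0$ and $\nu(\I)=0$ with probability $1-o(1)$. Fix such an $\x$. Then $e_G\le\sigma^2/\lambda_0$. Since $\tau=\infty$, the variable $w'$ depends only on $\I$ and $\n$. By (\ref{max}) and (\ref{wprime}),
\[
p_e:=\PP(\hat\I\ne\I\mid\x)\le17Me^{-cs},
\]
which decays faster than any power of $M$.

The ball contains $\x$, so projecting onto it does not increase the error. Thus $e(\x)\le e_G+9M^\kappa p_e$. Conversely, the projected estimate equals $\hat\x_G$ outside an event of probability at most $p_e+e_G/M^\kappa=o(1)$. The vector $\hat\x_G-\x$ is centered Gaussian, so $\E\{\|\hat\x_G-\x\|^4\mid\x\}\le3e_G^2$. The Cauchy-Schwarz inequality gives $e(\x)\ge e_G-o(1)$.
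\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Given $\theta>\rho$, choose a constant $\mu\le\mu_0$ for which the Main Theorem applies. Since $t\log(4e/t)\le3\sqrt t$ on $[0,1]$, (\ref{mse}) and the triangle inequality give
\begin{equation}\label{tri}
\Big(\frac{\E\|\hat\x-\x\|^2}M\Big)^{1/2}\le\Big(\frac{\E e_\tau}M\Big)^{1/2}+10\tau\Big(\frac{\bar w}M\Big)^{1/4}+o(1).
\end{equation}
Part (b) follows from (\ref{bit}), (\ref{tri}) and $e_\tau\le\tau^2M$.

For the first claim in (a), take $\theta\in(\rho,\rho^*)$ and $\lambda=\sigma$. By (\ref{inter}), $\bar\nu$ is nondecreasing in $\theta$ and $\E e_\tau\le\tau^2\bar\nu+\sigma M$. Both terms on the right of (\ref{tri}) therefore vanish as $M\to\infty$ and then $\sigma\to0$.

For the converse, take $\lambda=\sigma^2$ and fix $\I$. Let $P$ project onto the $k=\nu(\I)$ eigenvectors of $\A_\I^*\A_\I$ with eigenvalues below $\lambda$, and reveal $P^\perp\x_\I$ to the estimator. Below, $C$ denotes constants that depend only on the amplitude law. The differential entropy of $\x_\I$ is at least $-CM$, and that of $P^\perp\x_\I$ is at most $CM$. Given $P^\perp\x_\I$, the observation $\y$ carries at most $\E\|\A_\I P\x_\I\|^2/\sigma^2\le\tau^2M$ nats about $P\x_\I$. So the entropy of $P\x_\I$ given $P^\perp\x_\I$ and $\y$ is at least $-CM$.

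By the Gaussian maximum entropy bound, the MSE is at least $ke^{-CM/k}/(2\pi e)$. This is a convex increasing function of $k$, so after averaging over $\I$ we may replace $k$ by $\bar\nu(\rho,\sigma^2)$. If $\rho>\rho^*$, then $\limsup_M\bar\nu(\rho,\sigma^2)/M$ is bounded away from zero uniformly in $\sigma$. This proves (a).

For (c), we use the MANOVA limit theorem. It was proved for Fourier matrices in \cite{farrell}; for equiangular tight frames it was conjectured in \cite{hzg} and is proved in \cite{kunisky}. For $\Omega$ of density $\theta<\delta$, it states that the spectral distribution of $\A_\Omega^*\A_\Omega$ converges in probability to a law with lower edge
\[
\Big(\sqrt{1-\theta}-\sqrt{\theta(1-\delta)/\delta}\Big)^2>0
\]
and inverse moment $(1-\theta)/(1-\theta/\delta)$. Choose $\theta\in(\rho,\delta)$ and $\lambda$ below this edge, so that $\bar\nu=o(M)$. At density $\rho$, the same theorem gives $\limsup\E e_\tau/(\rho M)\le\sigma^2(1-\rho)/(1-\alpha)$, because $e_\tau$ is the trace of a bounded continuous function of $\A_\I^*\A_\I$. Now use (\ref{bit}) and (\ref{tri}) as in part (b). In the Fourier case, first average (\ref{bit}) and (\ref{mse}) over the rows, using the concavity of $h$.
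\end{proof}

\section{An Efficient Estimator}\label{eff}

In Lemma~\ref{sep}, the event $F_m$ was unlikely because of the amplitudes. When $\rho$ is small, it is already unlikely that $\W$ contains many indices of $\I$. This gives a weighted null space property.

\begin{lem}\label{nsp}
For $\theta,\epsilon\in(0,1]$ and $K\ge1$ there is $\rho_0>0$ with the following property. Let $\|\A\|^2\le K\lambda$ and $\rho\le\rho_0$. With probability at least $1-6P_G/\theta$,
\begin{equation}\label{nspeq}
\sum_{j\in\I}\omega_j|d_j|\le\epsilon\|\bd_{\I^c}\|_1+16\Big(\frac1\lambda\sum_{j\in\I}\omega_j\Big)^{1/2}\|\A\bd\|
\quad\text{for all }\bd\in\F^M,\ \omega\in[0,1]^M .
\end{equation}
\end{lem}

\begin{proof}
Let $R:=128\sqrt K/\epsilon$ and $\rho_0\le\theta/2$. Then $\Delta\ge\theta/2$, so $\ell$ and $C_1$ are bounded in terms of $\theta$.

Let $E'_m$ be the event that $m_0=1$ and that some $\bd$, with at most $m$ nonzero entries outside $\I$ and $\|\A\bd\|^2\le\lambda m$, has more than $16m/R^2$ entries of modulus at least $R$ in $\I$. This event depends only on $\I$, so a single value of $D$ bounds a choice of $\bd$ for all its outcomes. Apply Lemma~\ref{capture}, with $\B$ the set of these entries. Its conclusion gives $|\B\setminus\W|\le|\B|/2$, and it gives $V\ne\{0\}$ because $\|\bd\|^2>m$. Thus $\PP(E'_m)\le e^{\ell m}\PP(F'_m)$, where
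\[
F'_m:=\big\{1\le\dim V\le m,\ |\W\cap\I|\ge8m/R^2\big\}.
\]
Given $\Omega,\Y$ and $\bu$, each index of $\Omega\setminus\Y$ belongs to $\I$ independently with probability at most $2\rho/\theta$. By (\ref{tail}),
\[
\PP(F'_m)\le P_G\Big(\tfrac12e^{-(\ell+1)m}+2^{C_1m}(2\rho/\theta)^{8m/R^2}\Big)\le P_Ge^{-(\ell+1)m}
\]
if $\rho_0$ is small enough. By (\ref{m0}), with probability at least $1-6P_G/\theta$ we have $m_0=1$ and none of the events $E'_m$ occurs. Assume that this is so.

Take any $\bd$ and $r>0$. Put $t:=r/R$ and
\[
\Phi(r):=\sum_{j\notin\I}\min\big(K|d_j|^2/t^2,1\big),\qquad m':=2\Phi(r)+\frac{2\|\A\bd\|^2}{\lambda t^2}.
\]
Form $\bd'$ from $\bd$ by setting to zero the entries outside $\I$ of modulus at most $t/\sqrt K$. Then $\bd'/t$ has at most $\Phi(r)$ nonzero entries outside $\I$, and $\|\A\bd'/t\|^2\le\lambda m'$. Let $m:=\max(1,\lceil m'\rceil)$. Since $E'_m$ fails, the number $k(r)$ of indices $j\in\I$ with $|d_j|\ge r$ is at most $16m/R^2$. If $m=1$ this forces $k(r)=0$, and otherwise $m\le2m'$. In both cases
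\[
k(r)\le\frac{64}{R^2}\Phi(r)+\frac{64\|\A\bd\|^2}{\lambda r^2}.
\]
With $w:=\sum_{j\in\I}\omega_j$, the left side of (\ref{nspeq}) is at most $\int_0^\infty\min(w,k(r))\,dr$. Since $\int_0^\infty\min(v^2/r^2,1)\,dr=2v$ for $v\ge0$, this integral is at most
\[
\frac{128\sqrt K}R\|\bd_{\I^c}\|_1+16\sqrt{w/\lambda}\,\|\A\bd\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{effthm}]
Apply Lemma~\ref{nsp} with $\epsilon:=10^{-7}/(Kb^2)$. With probability at least $1-7P_G/\theta$, both (\ref{nspeq}) and $\nu(\I)=0$ hold. Fix such an $\I$. For $\bd\in\ker\A$ we have $\|\bd_\I\|_1\le\epsilon\|\bd_{\I^c}\|_1$. Hence $\|\x+\bd\|_1>\|\x\|_1$ for every $\x$ supported in $\I$, unless $\bd=\mathbf 0$. This proves (a).

For (b), rescale so that $\lambda=\mu=1$. The noise variance becomes $1/s$, with $s$ as in the Main Theorem. Let $\hat\x_G$ be the least squares estimate on $\I$, and let $\n':=\y-\A\hat\x_G$, so that $\A_\I^*\n'=\mathbf 0$. The entries of $\hat\x_G-\x$ and of $\A^*\n'$ are centered Gaussian, with variances at most $1/s$ and $K/s$ respectively. With $c_1:=\epsilon^4/(2K)$, we therefore have
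\[
\|\hat\x_G-\x\|_\infty\le1/2,\qquad\|\A^*\n'\|_\infty\le\epsilon^2
\]
with probability at least $1-4Me^{-c_1s}$. Assume these bounds.

The algorithm starts with $\J=\emptyset$ and $w=M$, and repeats the following steps while $w\ge1$.
\begin{enumerate}
\item By semidefinite programming, find $\omega\in[0,1]^M$ with $\omega_j=1$ outside $\J$, $\sum_{j\in\J}\omega_j\le w$, and
\begin{equation}\label{sdp}
2\A^*\A+3K\operatorname{diag}(\omega)\succeq\mathbf I .
\end{equation}
\item Minimize $\frac12\|\y-\A\z\|^2+\epsilon\sum_j\omega_j|z_j|$ subject to $\|\z\|_\infty\le2b$.
\item Replace $\J$ by $\{j:|z_j|\ge1/4\}$, and $w$ by $w/2$.
\end{enumerate}
We show by induction that $|\J\triangle\I|\le w$, so that $\J=\I$ at the end.

Step 1 is feasible. Indeed, let $\mathcal S$ be the complement of $\J\cap\I$, and let $\omega$ be its indicator. Since $\nu(\I)=0$, every $\bd$ satisfies $\|\bd_{\J\cap\I}\|\le\|\A\bd_{\J\cap\I}\|\le\|\A\bd\|+\sqrt K\|\bd_{\mathcal S}\|$, which implies (\ref{sdp}).

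Now let $\omega$ and $\z$ be the outputs of Steps 1 and 2, and put $\bd:=\z-\hat\x_G$ and $X:=\sum_j\omega_j|d_j|$. Then
\[
\|\bd\|_\infty\le4b,\qquad\|\bd_{\I^c}\|_1\le X+4bw,\qquad\sum_{j\in\I}\omega_j\le2w .
\]
Compare the objective at $\z$ with its value at the feasible point $\hat\x_G$, and then use (\ref{nspeq}):
\begin{align*}
\tfrac12\|\A\bd\|^2+\epsilon X&\le\epsilon^2\|\bd_{\I^c}\|_1+2\epsilon\sum_{j\in\I}\omega_j|d_j|\\
&\le3\epsilon^2(X+4bw)+32\epsilon\sqrt{2w}\,\|\A\bd\|.
\end{align*}
The last term is at most $\frac14\|\A\bd\|^2+2048\epsilon^2w$. It follows that $\frac14\|\A\bd\|^2+\frac\epsilon2X\le2060\,b\epsilon^2w$. By (\ref{sdp}),
\[
\|\bd\|^2\le2\|\A\bd\|^2+12KbX\le6\cdot10^4\,Kb^2\epsilon w\le w/32 .
\]
The entries of $\hat\x_G$ have modulus at least $1/2$ on $\I$ and vanish elsewhere. So every index misclassified in Step 3 has $|d_j|\ge1/4$, and there are at most $16\|\bd\|^2\le w/2$ such indices. This completes the induction. The slack in the last display allows both convex programs to be solved only approximately.

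The statement about $e(\x)$ follows as in the proof of Corollary~\ref{cor1}, with $p_e\le4Me^{-c_1s}$.
\end{proof}

We do not know whether a polynomial-time estimator can reach the full range of densities covered by the Main Theorem.

\end{document}
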